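# Decentralized State-Feedback Control with Random Couplings Known to the Sender or to the Receiver

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies finite-horizon linear quadratic state feedback on a graph with delays when the plant model, like the state, is learned locally and spreads along the graph. The coupling gains are bounded and random, with known distributions, and are independent over time and across the nodes that learn them. If each gain is learned, at the time it acts, by the node whose signal it multiplies, then the optimal controller for $n$ nodes is given by at most $n^2-n+1$ coupled Riccati recursions. If it is learned at that time by the node that receives the signal, then the problem is still convex, but computing the optimal cost is #P-hard. Informing the sender one step earlier, or the receiver one step later, reverses the respective conclusion. We also find the exact mean-square stabilizability threshold of a scalar plant driven by a network of independently failing actuators.

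## 1 Introduction

Decentralized decision problems are computationally hard in general [1], and explicit optimal controllers are known mainly under partial nestedness [2]. For state feedback on a directed graph, Lamperski and Lessard [3] gave a solution that combines earlier ones for sparsity [4] and for delays [5]. They sort the disturbances by the set of nodes that have heard of them. These sets form an *information graph*, and each carries one Riccati recursion. Their construction assumes that every node knows the whole plant model in advance.

We ask what happens when the model has to travel along the same graph as the state. Two lines of work come close to this question.

**Shared models:** The approach of [3,5] has been extended to correlated disturbances [6], to a varying delay between two players [7], and to a model identified from data [8]. In each case the controllers are designed from one common plant model.

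**Local models:** Worst-case design from local model information was studied in [9]. Farokhi and Johansson [10] found the optimal controller when each subsystem knows its own random rows of $A$, the matrix $B$ is block diagonal, and every controller measures the whole state. Mishra, Langbort and Dullerud [11] treated locally known parameters under partially nested and one-step delayed information, by reduction to static teams. In a general partially nested problem, the unknowns of such a reduction are functions of entire parameter histories, so their description can be exponentially large.

A coupling from node $j$ to node $i$ has two natural owners, the *sender* $j$ and the *receiver* $i$. We show that the choice between them decides whether the problem is tractable. For bounded gains that are independent over time and across owners, the results for a gain acting at time $t$ are as follows.

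| Learned by | At time | Result on general graphs |
|---|---|---|
| sender | $t-1$ | #P-hard (Theorem 3) |
| sender | $t$ | Riccati solution on the information graph (Theorem 1) |
| receiver | $t$ | #P-hard (Theorem 3) |
| receiver | $t+1$, or never | Riccati solution with a linear controller (Corollary 7) |

The third case becomes tractable when $B$ is block diagonal (Corollary 8). This extends the plant class of [10], for bounded parameters, to controllers with sparse and delayed state information.

**Example 1.** Node 0 holds a scalar state, and nodes 1, 2, 3 are actuators. The edges, labeled by their delays, are
$$0\xrightarrow{0}1,\qquad 0\xrightarrow{0}2\xrightarrow{0}3,\qquad j\xrightarrow{1}0\quad(j=1,2,3).$$
Each actuator works with probability $1/2$, independently, and learns whether it works just before acting.

Section 2 solves this example, and Sections 3 and 4 give the general problem and the main results. Sections 5 and 6 discuss special cases and limitations. Section 7 gives a closed-form stabilizability threshold, and Section 8 contains the main proofs.

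## 2 Solution to Example 1

Take a horizon of one step, with
$$x_1=x_0+b^1u^1+b^2u^2+b^3u^3,$$
where the $b^j$ are fair $0$–$1$ coins. The cost is $\mathbb E\big[x_1^2+\sum_j(u^j)^2\big]$. Every actuator knows $x_0$ and its own coin, and actuator 3 also knows $b^2$.

### 2.1 Plans and surprises

Write $b^ju^j=\mu^j+e^j$, where the *plan* $\mu^j$ is the average of $b^ju^j$ over $b^j$ alone, and $e^j$ is the *surprise*. A failed actuator should not spend effort, so $u^j=2b^j\mu^j$ and $e^j=(2b^j-1)\mu^j$.

A node that has heard of $b^j$ has also heard of everything that determines $\mu^j$, so it knows $e^j$ exactly. Any other node predicts $e^j$ to be zero. The surprise therefore behaves like a new disturbance injected at node $j$, although its size depends on the policy.

### 2.2 Prices

A plan $\mu^j$ costs $2(\mu^j)^2$ in expected effort and creates a surprise of variance $(\mu^j)^2$. Nobody can react to $e^1$ or $e^3$, so these surprises have price 1 per unit of variance. The plans of nodes 1 and 3 thus cost $3(\mu^j)^2$.

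Node 3 can react to $e^2$. The minimum of $(e^2+\mu)^2+3\mu^2$ over $\mu$ is $\frac34(e^2)^2$, attained at $\mu=-e^2/4$. Hence $e^2$ has price $3/4$, and the plan of node 2 costs $\frac{11}4(\mu^2)^2$. Dividing the response to $x_0$ according to these costs gives
$$u^1=-\tfrac{22}{67}b^1x_0,\qquad u^2=-\tfrac{24}{67}b^2x_0,\qquad u^3=-\tfrac{28-12b^2}{67}\,b^3x_0 ,$$
with cost $\frac{33}{67}\mathbb E x_0^2$. The general solution computes prices in the same way.

### 2.3 Why the receiver is different

A receiver learns a gain before it learns the signal that the gain multiplies. A third node may then know either factor without the other, and the product is known on an intersection of two sets of nodes. Section 8.5 repeats this effect to produce exponentially many intersections.

## 3 Problem statement: the general case

We use the graph model of [3]. The nodes are $\mathcal V=\{1,\dots,n\}$, each directed edge has delay 0 or 1, and no directed cycle has total delay 0. Longer delays are built from relay nodes. Let $D^{ij}$ be the least total delay of a path from $j$ to $i$, with $D^{ii}=0$ and $D^{ij}=\infty$ if there is no path. Write $j\prec i$ if $j\ne i$ and $D^{ij}=0$.

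The information graph has vertex set $\mathcal U=\{s_k^j: j\in\mathcal V,\ k\ge0\}$ and edges $s^j_k\to s^j_{k+1}$, where
$$s_k^j=\{i:D^{ij}\le k\}.$$
We abbreviate $[j]=s_0^j$. Each $r\in\mathcal U$ has the unique successor $s=\{i: D^{ik}\le1\text{ for some }k\in r\}$, and $|\mathcal U|\le n^2-n+1$ [3, Proposition 1]. If $j\in r$, then $[j]\subseteq r$.

The notation $M^{sr}$ denotes the submatrix with block rows in $s$ and block columns in $r$. In particular, $I^{sr}$ pads a vector with zeros when $r\subseteq s$. Dimensions may vary with time and may be zero.

**Problem 1.** The plant is
$$x^i_{t+1}=\sum_{j:\,D^{ij}\le1}\big(A^{ij}_tx^j_t+B^{ij}_tu^j_t\big)+w^i_t .\tag{1}$$
The disturbances $w_t^i$, including $w^i_{-1}=x^i_0$, are independent, with mean zero and covariances $W_t^i$. They need not be Gaussian. The matrices $A_t,B_t$ are bounded, random, and independent of the disturbances. They are revealed by one of two kinds of rule.

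- $\mathsf{Snd}(\tau)$, $\tau\in\{-1,0\}$: node $j$ learns block column $j$ of $A_t$ and $B_t$ at time $\max(t+\tau,0)$. The columns for different $(j,t)$ are mutually independent.
- $\mathsf{Rcv}(\tau)$, $\tau\in\{0,1\}$: node $i$ learns block row $i$ of $A_t$ and $B_t$ at time $t+\tau$. The rows for different $(i,t)$ are mutually independent.

Node $j$ also learns $x^j_k$ at time $k$. Whatever node $j$ learns at time $k$ is available to node $i$ from time $k+D^{ij}$ on. A policy is *admissible* if each $u^i_t$ is a square-integrable measurable function of the information available to node $i$ at time $t$. Minimize
$$J=\mathbb E\left[\sum_{t=0}^{T-1}\begin{bmatrix}x_t\\u_t\end{bmatrix}^{\mathsf T}\begin{bmatrix}Q_t&S_t\\S_t^{\mathsf T}&R_t\end{bmatrix}\begin{bmatrix}x_t\\u_t\end{bmatrix}+x_T^{\mathsf T}Q_fx_T\right].\tag{2}$$
The weights are deterministic and positive semidefinite, and $R_t>0$. The graph, the weights and all distributions are known at design time.

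All the tractable cases reduce to the following form, in which private random subsystems are connected by a public deterministic matrix.

**Problem 2.** With the same graph and disturbances, let
$$y_t=F_tx_t+G_tu_t,\qquad x_{t+1}=M_ty_t+w_t .\tag{3}$$
Here $G_t$ is block diagonal, $F_t^{ij}=0$ unless $D^{ij}=0$, and $M_t$ is deterministic with $M_t^{ij}=0$ unless $D^{ij}\le1$. The block $G^i_t$ and the block row $F^i_t$ are bounded functions of a parameter $\theta^i_t$, which node $i$ learns at time $t$. All parameters and disturbances are mutually independent, and information spreads as in Problem 1. Minimize
$$J=\mathbb E\Big[\sum_{t=0}^{T-1} y_t^{\mathsf T}C_ty_t+x_T^{\mathsf T}Q_fx_T\Big],\qquad C_t\ge0,\quad Q_f\ge0 .$$

Each $y^i_t$ is assumed to contain $u^i_t$ as a subvector, and $\pi$ denotes the map that extracts the inputs. Let $\mathcal Y_t^i$ be the span of the ranges of the possible values of $G_t^i$. In place of $R_t>0$, we assume that for some $\epsilon>0$,
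$$y^{\mathsf T}C_ty\ge\epsilon|\pi y|^2\quad\text{whenever } y^i\in\mathcal Y^i_t\text{ for all } i.\tag{4}$$

Problem 1 under $\mathsf{Snd}(0)$ is the instance with
$$y^j_t=\Big(x_t^j,\ u_t^j,\ \big(A_t^{ij}x_t^j+B_t^{ij}u_t^j\big)_{i:\,D^{ij}\le1}\Big).$$
Vectors in $\mathcal Y_t^j$ have zero first component, so (4) follows from $R_t>0$.

## 4 Main results

We omit the subscript $t$ where possible. The solution assigns a price matrix $P^j$ to each node at each time. Given $P=\operatorname{diag}(P^j)$, define
$$\tilde G=G(G^{\mathsf T}PG)^{-1}G^{\mathsf T},\qquad \tilde F=(I-\tilde GP)F,\qquad \tilde H=F^{\mathsf T}P\tilde F,\tag{5}$$
and let $\bar G,\bar F,\bar H$ be their expectations. The block $\bar G^j$ and the block row $\bar F^j$ involve only $P^j$ and the law of $\theta^j$, and $\bar H$ is a sum of such local terms.

Start from $X_T^r=Q_f^{rr}$ and perform the following steps for $t=T-1,\dots,0$.

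1. For each edge $r\to s$ of the information graph, set
$$\Gamma^r=C^{rr}+(M^{sr})^{\mathsf T}X^s_{t+1}M^{sr}.\tag{6a}$$
2. Visit each node $j$ after all the nodes in $d=[j]\setminus\{j\}$. With $\Gamma=\Gamma^{[j]}$, set
$$N^j=-\big(I+(\Gamma^{dd}-P^{dd})\bar G^{dd}\big)^{-1}\Gamma^{dj},\qquad P^j=\Gamma^{jj}+\Gamma^{jd}\bar G^{dd}N^j .\tag{6b}$$
3. For each $r\in\mathcal U$, let $Y^r=\Gamma^r-P^{rr}$ and set
$$K^r=-(I+Y^r\bar G^{rr})^{-1}Y^r\bar F^{rr},\qquad X^r_t=\bar H^{rr}-(\bar F^{rr})^{\mathsf T}K^r .\tag{6c}$$

**Theorem 1.** *In Problem 2, the inverses in (5) and (6) exist. The optimal input among all admissible policies is almost surely unique, and is given by*
$$\lambda^i_t=\sum_{r\ni i}(K^r\zeta_t^r)^i+\sum_{j\prec i}(N^je_t^j)^i,\tag{7a}$$
$$u^i_t=\big((G^i)^{\mathsf T}P^iG^i\big)^{-1}(G^i)^{\mathsf T}\big(\lambda_t^i-P^iF^ix_t\big),\tag{7b}$$
$$e^i_t=y^i_t-\bar F^ix_t-\bar G^i\lambda_t^i .\tag{7c}$$
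*The controller states start from $\zeta_0^s=\sum_{j:[j]=s}I^{sj}x_0^j$ and evolve by*
$$\eta^r_t=(\bar F^{rr}+\bar G^{rr}K^r)\zeta^r_t+\sum_{j:\,[j]=r}\begin{bmatrix}I\\ \bar G^{dd}N^j\end{bmatrix}e^j_t,\tag{7d}$$
$$\zeta^s_{t+1}=\sum_{r\to s}M^{sr}\eta^r_t+\sum_{j:\,[j]=s}I^{sj}w^j_t ,\tag{7e}$$
*where the two blocks in (7d) correspond to $j$ and $d=[j]\setminus\{j\}$. The optimal cost is*
$$J^*=\sum_{t=0}^T\sum_{j\in\mathcal V}\operatorname{trace}\big((X_t^{[j]})^{jj}W^j_{t-1}\big).\tag{8}$$

**Proof.** See Sections 8.1–8.3. ∎

Thus the information graph of [3] needs no new vertices. The surprise $e^j$ enters at the same vertex as the disturbance $w^j$. The prices couple the recursions, so that $X^r$ now depends on the vertices $[j]$ with $j\in r$, as well as on the successor of $r$.

**Theorem 2.** *In the setting of Theorem 1, the following hold.*

1. *The controller can be run by forwarding only the vectors $w^j_{t-1}$ and $e^j_t$ along the graph, with memory independent of $T$. Node $i$ uses no parameter other than its current $\theta_t^i$.*
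2. *Suppose that the data, including $\epsilon$, are rational and listed for each timestep, and that each $\theta^i_t$ is given by a finite list of values and probabilities. Then $J^*$ can be computed to within $2^{-k}$ in time polynomial in $k$ and the input length.*

**Proof.** See Section 8.4. ∎

**Theorem 3.** *Consider Problem 1 under $\mathsf{Rcv}(0)$ or $\mathsf{Snd}(-1)$, with rational data. Computing $J^*$ to within $2^{-k}$, with $k$ given in unary, is #P-hard. For each fixed $\beta>0$, approximating $J^*$ within a factor $2^{n^\beta}$ is NP-hard.*

*Both statements hold for acyclic graphs with unit delays, scalar subsystems, deterministic $B_t$, a single Gaussian disturbance, and independent two-valued random entries in $A_t$.*

**Proof.** See Section 8.5. ∎

By Lemma 10 below, these hard problems are convex, and no policy can change what any node knows. The difficulty is therefore not caused by signaling.

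### 4.1 Extension to the infinite-horizon case

Call the plant *mean-square stabilizable* if some admissible policy achieves $\sup_t\mathbb E(|x_t|^2+|u_t|^2)<\infty$.

**Corollary 4.** *Consider Problem 1 under $\mathsf{Snd}(0)$, with time-invariant distributions and weights. Assume that the stage weight in (2) and all $W^j$ are positive definite. The plant is mean-square stabilizable if and only if the iteration (6), started from $X^r=0$, is bounded.*

*In that case the iteration converges. The controller (7) built from the limit is stabilizing and minimizes the long-run average cost, which equals $\sum_j\operatorname{trace}((X^{[j]})^{jj}W^j)$.*

**Proof.** See Section 8.6. ∎

## 5 Specialization to existing results

The first two corollaries recover known solutions. The other two extend known solutions to general graphs.

**Corollary 5 (Known model [3]).** *If $A_t,B_t$ are deterministic, the matrices $X_t^r$ satisfy the Riccati recursions of [3].*

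**Proof.** With constant parameters, the variational formula (12) below makes $z^{\mathsf T}X_t^rz$ the minimum over $u$ of the stage cost restricted to $r$ plus $(A^{sr}z+B^{sr}u)^{\mathsf T}X^s_{t+1}(A^{sr}z+B^{sr}u)$. This is the recursion in [3]. ∎

**Corollary 6 (Shared state and local rows; cf. [10]).** *Suppose that every controller measures the whole state, that $B_t$ is block diagonal, and that controller $i$ learns only block row $i$ of $(A_t,B_t)$, at time $t$. If the rows are bounded and independent, the optimal $u^i_t$ is linear in $x_t$, with a gain that depends only on the current row.*

**Proof.** Place the whole state at a hub, with delay-free edges to the controllers and unit-delay edges back. The hub has output $x_t$, and controller $i$ has output $(A^i_tx_t+B_t^{ii}u_t^i,\,u_t^i)$. Then $\zeta_t^{\mathcal V}=x_t$ and the hub has no surprise, so $\lambda_t=K^{\mathcal V}x_t$. The input (7b) has the stated form and uses none of the additional information provided by the hub. ∎

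**Corollary 7 (Multiplicative noise; cf. [12] for one node).** *Problem 1 under $\mathsf{Rcv}(1)$ is an instance of Problem 2 on the same graph. Its optimal policy is a linear function of the available states alone. The same policy is therefore optimal if the rows are never revealed.*

**Proof.** Give node $i$ the state $\big((x^j_{t-1},u^j_{t-1})_{j:D^{ij}\le1},\,w^i_{t-1}\big)$ and the output $(x^i_t,u^i_t)$. Let $\theta^i_t$ be row $i$ of $(A_{t-1},B_{t-1})$. One extra step without inputs carries the terminal cost.

Let $\Delta_t^i$ be block $i$ of $(A_{t-1}-\mathbb EA_{t-1})x_{t-1}+(B_{t-1}-\mathbb EB_{t-1})u_{t-1}$, with $\Delta_0^i=0$. Since $G$ is deterministic, $e^i_t=(I-\tilde G^iP^i)(\Delta^i_t,0)$.

For a vector $z$, let $L^iz$ be the output that minimizes $y^{\mathsf T}\Gamma^{[i]}y$ over the input components, when the state components are $z$ at node $i$ and zero elsewhere. By Lemma 12, the contribution of $w^i_{t-1}$ to $\eta_t^{[i]}$ is $L^iw^i_{t-1}$. The contribution of $e^i_t$ is $L^i\Delta^i_t$, because it performs the same minimization in two stages, first over the inputs in $[i]\setminus\{i\}$ and then over $u^i$.

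The $\eta^r_t$ thus obey a deterministic linear recursion driven by
$$w^i_{t-1}+\Delta^i_t=x^i_t-\big((\mathbb EA_{t-1})x_{t-1}+(\mathbb EB_{t-1})u_{t-1}\big)^i .$$
By (13) and induction on $t$, each input is a linear function of the states available to its node. ∎

**Corollary 8 (Local rows and local actuation).** *Under $\mathsf{Rcv}(0)$ with block-diagonal $B_t$, Problem 1 splits into instances of Problem 2 on $n+1$ nodes, at most one for each scalar component of $(w_{-1},\dots,w_{T-1})$.*

**Proof.** Write each $w^j_{k-1}$ as a sum of terms $g\omega$, where the vectors $g$ are deterministic and the scalars $\omega$ are orthonormal and linear in $w^j_{k-1}$. For an admissible input, let $(\hat x,\hat u)=\mathbb E[\omega\,(x,u)\mid\text{all rows}]$. This is a trajectory of (1) driven by the single impulse $g$. By Lemma 10, $\hat u^i_t$ depends only on the rows available to node $i$, and vanishes for $t<k+D^{ij}$.

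Bessel's inequality bounds $J$ below by the sum of the costs of these trajectories. Conversely, any such family gives the admissible input $\sum\omega\hat u$, whose cost is that sum. The impulses can therefore be treated separately, and those with $k=T$ involve no decision.

For one impulse, give node $i$ the output $(\hat x^i_t,\ A^i_t\hat x_t+B^{ii}_t\hat u^i_t,\ \hat u^i_t)$, with an input of dimension zero before time $k+D^{ij}$. Its next state is the stack of the middle components of the nodes $l$ with $D^{il}\le1$. Add a node with delay-free edges to all others, whose state at time $k$ is a random sign, and let it supply the impulse through $F$. Every node that acts knows the sign, so the sign does not change the optimal cost. ∎

## 6 Limitations

**Dependence over time.** Theorem 1 does not cover Markov or constant unknown parameters. The result for $\mathsf{Snd}(-1)$ shows that one step of foresight is already enough to make the problem hard.

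**Design-time knowledge.** The realized model is local, but its distribution is shared, and the communication graph is fixed and reliable. We also keep the assumptions of exact state measurements and independent disturbances from [3].

**Scope of the hardness result.** The instances in Theorem 3 are time-varying and use exponentially small weights, of polynomial bit length. The theorem does not exclude efficient approximation for well-conditioned data or for particular graphs.

## 7 Numerical example

In [3], the conditions for stabilization do not involve the lengths of finite delays. With local models these lengths matter, and in the following example their effect can be found exactly.

**Example 2.** Node 0 holds the scalar plant
$$x_{t+1}=ax_t+\sum_{j=1}^m b^j_tu^j_t+w_t,\qquad |a|>1,$$
where $x_0$ and the $w_t$ have unit variance. The $b^j_t$ are independent Bernoulli variables with means $p_j\in(0,1)$, and actuator $j$ learns $b^j_t$ at time $t$. The graph is strongly connected, may contain relay nodes, and satisfies $D^{0j}\le1$ for $j=1,\dots,m$.

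**Proposition 9.** *Example 2 is mean-square stabilizable if and only if*
$$\rho\Big(\big[\,p_i\,|a|^{-2D^{ij}}\big]_{i,j=1}^m\Big)>1-|a|^{-2},\tag{9}$$
*where $\rho$ denotes the spectral radius.*

**Proof.** See Appendix A. ∎

For one actuator this is the classical packet-loss condition $(1-p)a^2<1$; see [13]. A network behaves like a single actuator whose availability is the left side of (9).

For two actuators with equal availability $p$ and round-trip delay $\Delta=D^{12}+D^{21}$, the condition becomes $p>(1-|a|^{-2})/(1+|a|^{-\Delta})$. When $a=2$, the critical values are as follows.

| $\Delta$ | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| critical $p$ | $1/2$ | $3/5$ | $2/3$ | $12/17$ | $3/4$ |

The first value is the threshold when all information is shared instantly. The last is the threshold for a single actuator.

## 8 Proof of main results

The proof of Theorem 1 verifies a stationarity condition, as in Radner's theory of teams [14]. It enlarges the label sets of [3,5] to spaces of nonlinear functions, defined by averaging over one variable at a time as in [15]. Separating a local parameter's mean effect from its fluctuation is also the starting point of [10].

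### 8.1 Disturbance-feedback representation

Call the disturbances and parameters *primitive variables*. We say that $w^j_{k-1}$ is *born* at $(j,k)$, as is any parameter revealed directly to node $j$ at time $k$. Let $\mathcal F^i_t$ be generated by the primitive variables born at pairs $(j,k)$ with $k\le t-D^{ij}$. For such pairs, $\mathcal F^j_k\subseteq\mathcal F^i_t$ by the triangle inequality.

**Lemma 10.** *In Problems 1 and 2, the admissible inputs are exactly those for which each $u^i_t$ is square-integrable and $\mathcal F^i_t$-measurable. The cost is a convex quadratic function on this linear space.*

**Proof.** We show by induction on $t$ that the information of node $i$ generates $\mathcal F^i_t$. This holds at $t=0$. Let $1\le k\le t-D^{ij}$. The difference $x^j_k-w^j_{k-1}$ is determined by the information at time $k-1$ of the nodes $l$ with $D^{jl}\le1$, together with parameters available to $j$ at time $k$. By the induction hypothesis, it is measurable for both descriptions of the information at $(i,t)$. So $x^j_k$ and $w^j_{k-1}$ can be exchanged. Convexity follows because the trajectory is affine in $u$. ∎

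Until the end of Section 8.4 we work with Problem 2. For a primitive variable $\xi$ born at $(j,k)$, let $\mathcal H(\xi)$ consist of the square-integrable $\mathcal F^j_k$-measurable vectors whose average over $\xi$ alone is zero. The *label space* $\mathcal L^r_t$ is the sum of the $\mathcal H(\xi)$ over all $\xi$ born at pairs $(j,k)$ with $k\le t$ and $s^j_{t-k}=r$.

**Lemma 11.** *If $r\to s$, then $\mathcal L^r_t\subseteq\mathcal L^s_{t+1}$. For $z\in\mathcal L^r_t$,*
$$\mathbb E[z\mid\mathcal F^i_t]=\begin{cases}z,&i\in r,\\0,&i\notin r.\end{cases}\tag{10}$$
*Distinct label spaces at the same time are orthogonal.*

**Proof.** The inclusion follows from the definition. Let $z\in\mathcal H(\xi)$ with $s^j_{t-k}=r$. If $i\in r$, then $\mathcal F^j_k\subseteq\mathcal F^i_t$. Otherwise $\mathcal F^i_t$ is generated by primitive variables other than $\xi$, and averaging over $\xi$ first gives zero. For orthogonality, apply (10) to a node that lies in exactly one of the two sets. ∎

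### 8.2 The one-step problem

Definition (5) gives $\tilde GP\tilde G=\tilde G$. It also shows that $y=\tilde Fx+\tilde G\lambda$ satisfies
$$G^{\mathsf T}(Py-\lambda)=0,\qquad F^{\mathsf T}(Py-\lambda)=\tilde Hx-\tilde F^{\mathsf T}\lambda .\tag{11}$$

Call $P^j$ *coercive* if $P^j\ge0$ and $\eta^{\mathsf T}P^j\eta\ge\epsilon|\pi\eta|^2$ on $\mathcal Y^j$. This implies $(G^j)^{\mathsf T}P^jG^j\ge\epsilon I$.

Let $r$ be any set of nodes that contains $[j]$ whenever it contains $j$. The columns of $F$ indexed by $r$ are supported on $r$, so (5) and (11) remain valid when all matrices are restricted to $r$. We make this restriction in the next lemma.

**Lemma 12.** *Suppose that $\Gamma\ge C^{rr}$ and that $P^j$ is coercive for $j\in r$. Put $Y=\Gamma-P$, and for a random vector $y$ with mean $\bar y$, define*
$$\Phi(y)=\bar y^{\mathsf T}\Gamma\bar y+\mathbb E\big[(y-\bar y)^{\mathsf T}P(y-\bar y)\big].$$
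*Let $v$ range over square-integrable vectors in which $v^j$ is a function of $\theta^j$. Then:*

1. *$\Phi(Gv)\ge\epsilon\,\mathbb E|v|^2$, and $I+Y\bar G$ is invertible.*
2. *For deterministic $z$ and $b$, the unique minimizer of $\Phi(y)+2b^{\mathsf T}\bar y$ over $y=Fz+Gv$ is $y=\tilde Fz+\tilde G\lambda$, where $\lambda=-(I+Y\bar G)^{-1}(Y\bar Fz+b)$. The minimum is $z^{\mathsf T}(\bar Hz-\bar F^{\mathsf T}\lambda)+b^{\mathsf T}\bar y$.*

**Proof.** If $y=Gv$, then both $\bar y^j$ and $y^j-\bar y^j$ lie in $\mathcal Y^j$. Hence $\Phi(y)\ge\epsilon|\bar v|^2+\epsilon\,\mathbb E|v-\bar v|^2=\epsilon\,\mathbb E|v|^2$.

Note that $\Phi(y)=\bar y^{\mathsf T}Y\bar y+\mathbb E[y^{\mathsf T}Py]$. If $(I+Y\bar G)\lambda=0$, then $\Phi(\tilde G\lambda)=\lambda^{\mathsf T}\bar G(Y\bar G+I)\lambda=0$. The bound just proved gives $\tilde G\lambda=0$, and so $\lambda=-Y\bar G\lambda=0$.

In part 2 the objective is strictly convex in $v$, and it is stationary when $G^{\mathsf T}(Py+Y\bar y+b)=0$. The stated $y$ has $Y\bar y+b=-\lambda$, so it is stationary by (11). Its value is $\mathbb E[y^{\mathsf T}(Py-\lambda)]+b^{\mathsf T}\bar y$, and (11) turns this into the stated expression. ∎

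Write $\Phi^r$ for $\Phi$ with $\Gamma=\Gamma^r$. Apply the lemma to the set $d=[j]\setminus\{j\}$ with $z=0$ and $b=(\Gamma^{[j]})^{dj}\eta$, and to the set $r$ with $b=0$. This gives
$$\eta^{\mathsf T}P^j\eta=\min_v\Phi^{[j]}\!\left(\begin{bmatrix}\eta\\G^{dd}v\end{bmatrix}\right),\qquad z^{\mathsf T}X^r_tz=\min_v\Phi^r(F^{rr}z+G^{rr}v).\tag{12}$$
The first right side does not involve $P^j$, since $\eta$ is deterministic. By (4) it is at least $\epsilon|\pi\eta|^2$ for $\eta\in\mathcal Y^j$.

The matrices $P^j$ and $X^r_t$ are symmetric, because $\bar G(I+Y\bar G)^{-1}$ and $(I+Y\bar G)^{-1}Y$ are. Induction in the order of computation now shows that all the inverses exist, every $P^j$ is coercive, and every $X^r_t$ is positive semidefinite.

### 8.3 Optimality

Let $x,u,y$ be generated by (7). Equation (7b) says that $y_t=\tilde Fx_t+\tilde G\lambda_t$. We claim that $\zeta^r_t,\eta^r_t\in\mathcal L^r_t$ and
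$$x_t=\sum_rI^{\mathcal Vr}\zeta^r_t,\qquad y_t=\sum_rI^{\mathcal Vr}\eta^r_t .\tag{13}$$

The claims about $\zeta_t$ hold at $t=0$. Assume them at time $t$, and note that $x_t$ and $\zeta_t$ do not depend on $\theta_t$. Proceed through the nodes in the order $\prec$. By (10), $\lambda^i_t$ is $\mathcal F^i_t$-measurable. It does not depend on $\theta^i_t$, since no cycle has delay zero. Therefore $u^i_t$ is admissible, and
$$e^i_t=(\tilde F^i-\bar F^i)x_t+(\tilde G^i-\bar G^i)\lambda^i_t\in\mathcal H(\theta^i_t)\subseteq\mathcal L^{[i]}_t .$$

It follows that $\eta^r_t\in\mathcal L^r_t$. Summing (7d) gives $\sum_{r\ni i}(\eta^r_t)^i=\bar F^ix_t+\bar G^i\lambda^i_t+e^i_t=y^i_t$. Finally, $MI^{\mathcal Vr}=I^{\mathcal Vs}M^{sr}$ when $r\to s$, so (7e) and Lemma 11 give the claims about $\zeta_{t+1}$.

Define the costate $\chi_t=\sum_rI^{\mathcal Vr}X^r_t\zeta^r_t$.

**Lemma 13.** *Let $x',u'$ be square-integrable, with $i$th blocks measurable for $\mathcal F^i_t$, and suppose that $x'$ does not depend on $\theta_t$. Then $y'=F_tx'+G_tu'$ satisfies*
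$$\mathbb E\big[y'^{\mathsf T}C_ty_t+(M_ty')^{\mathsf T}\chi_{t+1}\big]=\mathbb E\big[x'^{\mathsf T}\chi_t\big].\tag{14}$$

**Proof.** Substitute (13) and (7e), and use (10) and the independence of $w_t$ from $\mathcal F^i_t$. This gives
$$\mathbb E\big[(Cy_t+M^{\mathsf T}\chi_{t+1})^i\mid\mathcal F^i_t\big]=\sum_{r\ni i}(\Gamma^r\eta^r_t)^i .$$
Equations (6b) and (6c) can be written as
$$Y^{[j]}\begin{bmatrix}I\\\bar G^{dd}N^j\end{bmatrix}=-\begin{bmatrix}0\\N^j\end{bmatrix},\qquad Y^r(\bar F^{rr}+\bar G^{rr}K^r)=-K^r .$$
Since $\Gamma^r=P^{rr}+Y^r$, the sum above equals $P^iy^i_t-\lambda^i_t$. Block $i$ of $y'$ is $\mathcal F^i_t$-measurable, so by (11) the left side of (14) is
$$\mathbb E\big[y'^{\mathsf T}(Py_t-\lambda_t)\big]=\sum_i\mathbb E\big[(F^ix')^{\mathsf T}P^i\tilde F^ix_t-(\tilde F^ix')^{\mathsf T}\lambda^i_t\big].$$

None of $x'$, $x_t$, $\lambda^i_t$ depends on $\theta^i_t$. Averaging the $i$th term over $\theta^i_t$ therefore turns the sum into $\mathbb E[x'^{\mathsf T}(\bar Hx_t-\bar F^{\mathsf T}\lambda_t)]$. Each term of $\lambda_t$ containing $e^j_t$ now vanishes on averaging over $\theta^j_t$. What remains is
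$$\sum_r\mathbb E\big[x'^{\mathsf T}(\bar HI^{\mathcal Vr}-\bar F^{\mathsf T}I^{\mathcal Vr}K^r)\zeta^r_t\big].$$
By (10), only the blocks of $x'$ in $r$ contribute to the $r$th term. By (6c), the sum is $\mathbb E[x'^{\mathsf T}\chi_t]$. ∎

Let $\delta u$ be an admissible perturbation, with responses $\delta x$ and $\delta y$. By (10) and (13), $\mathbb E[\delta x_T^{\mathsf T}Q_fx_T]=\mathbb E[\delta x_T^{\mathsf T}\chi_T]$. Apply (14) to $(\delta x_t,\delta u_t)$ and sum over $t$. The first variation of $J$ telescopes to $2\,\mathbb E[\delta x_0^{\mathsf T}\chi_0]=0$, so $u$ is optimal.

If $u+\delta u$ is also optimal, then $\mathbb E[\delta y_t^{\mathsf T}C_t\delta y_t]=0$ for every $t$. At the first time with $\delta u_t\ne0$ we would have $\delta y_t=G_t\delta u_t$, contradicting (4). This proves uniqueness.

Finally, apply (14) to $(x_t,u_t)$. With $V_t=\mathbb E[x_t^{\mathsf T}\chi_t]$, it gives
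$$\mathbb E[y_t^{\mathsf T}C_ty_t]+V_{t+1}=V_t+\sum_j\operatorname{trace}\big((X^{[j]}_{t+1})^{jj}W^j_t\big).\tag{15}$$
Here $V_T$ is the terminal cost and $V_0$ is the $t=0$ term of (8). Summing over $t$ proves (8), and with it Theorem 1. ∎

### 8.4 Proof of Theorem 2

*Part 1.* By (7d) and (7e), $\zeta^s_t$ is a deterministic linear function of the vectors $w^j_{k-1}$ with $k\le t$ and $e^j_k$ with $k<t$, taken over pairs with $s^j_{t-k}=s$. Every node of $s$ has received these by time $t$. Node $i$ recovers its own $w^i_{t-1}$ from $x^i_t$ and (13), in which it is the only unknown. It then evaluates (7a)–(7c), after the nodes $j\prec i$ have done so. The states of those nodes, which may appear in $F^ix_t$, are also given by (13), since $j\in r$ implies $i\in r$.

Each sequence $s^j_0,s^j_1,\dots$ reaches a self-loop within $n-1$ steps. It is therefore enough to store the messages born in the last $n$ steps and the vectors $\zeta^s_t$ at self-loops.

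*Part 2.* Let $\Lambda$ stand for any bound of the form $2^{\mathrm{poly}}$ in the input length. Taking $v=0$ in (12) shows that the exact matrices $\Gamma,P,X$ have norm at most $\Lambda$. The minimizations in (12) are orthogonal projections, so the optimal $v$ has $\Phi(Gv)$ no larger than the objective at $v=0$. By Lemma 12, the minimizing outputs satisfy $\mathbb E|y|^2\le\Lambda$ for unit vectors $z$ and $\eta$.

Run (6), rounding each $P^j$ and $X^r$ upward in the semidefinite order by at most $2^{-b}I$. By (12), the computed matrices dominate the exact ones, so Lemma 12 continues to apply. Suppose that the inputs of a step exceed their exact values by at most $\gamma I$. Substituting the exact minimizer in (12) shows that the output exceeds its exact value by at most $(\Lambda\gamma+2^{-b})I$. The same bound is immediate for (6a).

Only $O(nT)$ steps occur in sequence, so $b=k+\mathrm{poly}$ suffices in (8). Each step consists of polynomially many matrix operations on rationals of polynomial length. ∎

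### 8.5 Proof of Theorem 3

Counting the vertex covers of a graph, equivalently the solutions of a monotone 2-CNF formula, is #P-hard [16]. Finding the least size of a vertex cover is NP-hard [17]. Let $H$ be a graph on $\{1,\dots,m\}$, fix a rational $\delta\in(0,1]$, and put $\mu=2^{-3m-4}$ and $\nu=2^{-m-2}\delta^{2m}$.

**Network.** Create nodes $a_0,\dots,a_m$, nodes $b_k,c_k$ for $1\le k\le m$, and a node $g_f$ for each edge $f$ of $H$. Assign the *clock* $2k$ to $a_k$, the clock $2k-1$ to $b_k$ and $c_k$, and the clock $2m$ to $g_f$. Add the links
$$a_{k-1}\to b_k,\qquad a_{k-1}\to a_k,\qquad c_k\to a_k,\qquad a_0\to g_f,\qquad c_k\to g_f\ \ (k\notin f),$$
each with delay equal to the difference of the clocks. Also add the *late* links $b_k\to c_k$, with delay 1. Subdivide the long links with relay nodes. The resulting graph is acyclic and has polynomial size.

**Plant and cost.** The horizon is $2m+1$, and the only disturbance is $\omega=x_0^{a_0}\sim\mathcal N(0,1)$. Let $\theta_k=1+\delta\sigma_k$, where the $\sigma_k$ are independent uniform signs. Write $v_k=u^{a_k}_{2k}$ and $u_f=u^{g_f}_{2m}$. The only nonzero entries of $A_t$ and $B_t$ are those in
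$$x^{b_k}_{2k-1}=v_{k-1},\qquad x^{c_k}_{2k}=\theta_k\,x^{b_k}_{2k-1}.$$
Set $\varepsilon_0=v_0-\omega$ and $\varepsilon_k=v_k-x^{c_k}_{2k}=v_k-\theta_kv_{k-1}$. The cost is
$$\mathbb E\Big[\sum_{k=0}^m\varepsilon_k^2+\mu\Big(v_m-\sum_fu_f\Big)^2+\mu\nu\sum_fu_f^2\Big]$$
plus the expected squares of all other inputs, which are zero at the optimum. This has the form (2) with $R_t>0$.

**Information.** Under $\mathsf{Rcv}(0)$, node $c_k$ learns $\sigma_k$ at its clock time. Under $\mathsf{Snd}(-1)$, node $b_k$ learns it one step earlier and can pass it only to $c_k$. The two rules thus give the same information to every node that matters.

The delay of a path between named nodes is the difference of their clocks plus the number of late links on the path. By Lemma 10, $v_k$ may therefore be any function of $\omega,\sigma_1,\dots,\sigma_k$, and $u_f$ may be any function of $\omega$ and the $\sigma_k$ with $k\notin f$.

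**Optimal cost.** Expand $v=v_m$ as $\sum_Sv_S(\omega)\prod_{k\in S}\sigma_k$, where $S$ ranges over the subsets of $\{1,\dots,m\}$. The input $u_f$ can contain the term indexed by $S$ exactly when $S\cap f=\emptyset$. Let $n_S$ be the number of such edges, so that $n_S=0$ exactly when $S$ is a vertex cover. Minimizing over the $u_f$, term by term, reduces the last two parts of the cost to $\mu\Psi(v_m)$, where
$$\Psi(v)=\sum_S\frac{\nu}{\nu+n_S}\,\mathbb Ev_S^2\le\mathbb Ev^2 .$$

Choosing all $\varepsilon_k=0$ gives $v_m=v^\circ=\omega\prod_k\theta_k$. Hence $J^*\le\mu\psi$, where
$$\psi=\Psi(v^\circ)=\sum_S\frac{\nu}{\nu+n_S}\,\delta^{2|S|}.$$

For a general policy, $v_m-v^\circ=\sum_k\varepsilon_k\prod_{l>k}\theta_l$. Since $|\theta_l|\le2$, this gives $\mathbb E(v_m-v^\circ)^2\le4^{m+1}E$, where $E=\sum_k\mathbb E\varepsilon_k^2$. The triangle and Cauchy–Schwarz inequalities yield
$$\psi\le\big(\sqrt{\Psi(v_m)}+2^{m+1}\sqrt E\big)^2\le(\mu^{-1}+4^{m+1})\big(\mu\Psi(v_m)+E\big).$$
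Consequently,
$$\frac{\psi}{1+2^{-m-2}}\le\frac{J^*}{\mu}\le\psi .\tag{16}$$

Take $\delta=1$. Then $\psi\le2^m$, and $\psi$ exceeds the number of vertex covers by at most $2^m\nu=1/4$. By (16), $J^*/\mu$ is within $1/4$ of that number. Computing $J^*$ to within $\mu/8$ therefore counts the covers.

For general $\delta$, let $c$ be the least size of a cover. Every term of $\psi$ is at most $\delta^{2c}$, and one equals it, so $\frac12\delta^{2c}\le J^*/\mu\le2^m\delta^{2c}$. The number $n$ of nodes does not depend on $\delta$. Take $\alpha=2^{\lceil n^\beta\rceil}$ and $\delta=2^{-m-1}/\alpha$. The intervals for different $c$ remain disjoint after being widened by a factor $\alpha$ in each direction, so an approximation within that factor determines $c$. ∎

### 8.6 Proof of Corollary 4

Let $X^r(k)$ be the $k$th iterate. By (12) the iteration is monotone, so $X^r(k)$ is nondecreasing in $k$. So is $c_k=\sum_j\operatorname{trace}(X^{[j]}(k)^{jj}W^j)$. By (8), the optimal cost per step over a horizon $T$ tends to $\lim c_k$. If the plant is stabilizable, this limit is finite, and the blocks $X^{[j]}(k)^{jj}$ are bounded.

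If $r\subseteq r'$, then $X^{r'}(k)^{rr}\le X^r(k)$. Indeed, the successors of $r$ and $r'$ are nested, so induction gives $(\Gamma^{r'})^{rr}\le\Gamma^r$, and we may set $v=0$ outside $r$ in (12). Applying this to $[j]\subseteq r$ bounds every diagonal block of $X^r(k)$. Since these matrices are positive semidefinite, the iteration is bounded.

Conversely, a bounded iteration converges. The prices are nondecreasing and bounded, so they converge to coercive limits. By Lemma 12, (6) is continuous at the limit, which is therefore a fixed point. Thus (15) holds for the stationary controller, with last term $c=\lim c_k$.

Orthogonality of the label spaces gives $0\le V_t\le\beta\,\mathbb E|x_t|^2$ for some $\beta$. The stage cost is at least $\alpha\,\mathbb E(|x_t|^2+|u_t|^2)$ for some $\alpha\in(0,\beta)$. Hence $V_{t+1}\le(1-\alpha/\beta)V_t+c$. So $V_t$ is bounded, and by (15) so is the stage cost. Summing (15) shows that the average cost is $c$, which matches the finite-horizon lower bound. ∎

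## 9 Conclusion

The information graph of [3] continues to describe the optimal controller when independent random couplings are learned, as they act, by the nodes whose signals they multiply. Each node's deviation from its plan then acts as a new disturbance, with a price that can be computed locally in the recursion. If the receivers learn the couplings at the same moment, the problem stays convex but becomes #P-hard. It remains open to characterize the graphs on which the receiver problem is tractable for arbitrary $B_t$.

## Appendix A: Proof of Proposition 9

Put $q=a^{-2}$ and $\kappa_i=p_i/(1-p_i)$. Let $\hat D^{ij}=D^{ij}$ for $i\ne j$ and $\hat D^{ii}=1$, and define the positive matrix
$$\Omega_{ij}=\kappa_i\sum_{l\ge\hat D^{ij}}q^l .$$
For a positive vector $v$, the inequality $(\Omega v)_i>v_i$ rearranges to $p_i\sum_jq^{D^{ij}}v_j>(1-q)v_i$. By the Perron–Frobenius theorem, (9) is equivalent to $\rho(\Omega)>1$. Let $h$ be a positive left Perron vector of $\Omega$.

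Order the pairs of an actuator and a time by $(j,t)\le(i,t')$ if $t'-t\ge D^{ij}$. A *chain* is a totally ordered set of such pairs, possibly empty.

**Sufficiency.** If $\rho(\Omega)>1$, choose $L$ so that for every $j$,
$$H_j=\sum_i\sum_{l=\hat D^{ij}}^L\kappa_ih_iq^l>h_j .$$
Set $c^{ij}_l=\kappa_ih_iq^l/H_j$ for $\hat D^{ij}\le l\le L$, and zero otherwise. Use the inputs $u^i_t=\mu^i_t/p_i$, where
$$\mu^i_t=-\sum_{j,l}c^{ij}_la^le^j_{t-l}-\mathbf 1_{i=1}\,a^{D^{10}+1}w_{t-1-D^{10}},\qquad e^i_t=(b^i_t/p_i-1)\mu^i_t .$$
Terms that predate the start of the process are zero. This policy is admissible, and $b^i_tu^i_t=\mu^i_t+e^i_t$. Since $\sum_{i,l}c^{ij}_l=1$, every surprise and every disturbance is canceled within a bounded time. It therefore suffices to bound $m^i_t=\mathbb E(e^i_t)^2$.

Distinct surprises and disturbances are orthogonal, as is seen by averaging over the newest primitive variable of one that the other does not depend on. Also $m^i_t=\mathbb E(\mu^i_t)^2/\kappa_i$. Hence
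$$m^i_t\le\sum_{j,l}\Theta^{ij}_lm^j_{t-l}+\gamma,\qquad \Theta^{ij}_l=(c^{ij}_l)^2q^{-l}/\kappa_i,$$
for a constant $\gamma$. Now $\sum_{i,l}\Theta^{ij}_l/h_i=1/H_j<1/h_j$, so $\Theta=\sum_l\Theta_l$ has spectral radius less than 1. Induction along the partial order gives $m_t\le\gamma(I-\Theta)^{-1}\mathbf 1$.

**Necessity.** The variable $\ell^j_t=(p_j-b^j_t)/(1-p_j)$ has mean zero and variance $\kappa_j$, and it equals $-1$ when $b^j_t=1$. Fix $T$, and for $0\le k\le T$ let
$$\Lambda_k=\sum_{\mathcal C}\prod_{(j,t)\in\mathcal C}\ell^j_t ,$$
summed over the chains with times in $[k,T)$. Then $\mathbb E\Lambda_k=1$. Give a chain the weight $\prod_{(j,t)\in\mathcal C}\kappa_j$. Then $\mathbb E\Lambda_k^2=Z_{T-k}$, the total weight of these chains.

For any admissible policy and $t<T$, we claim that $\mathbb E[w_{k-1}\Lambda_kb^j_tu^j_t]=0$. If $t<k$, average over $w_{k-1}$. If $t\ge k$, condition on $\mathcal F^j_t$ and $w_{k-1}$. Only chains whose elements are all $\le(j,t)$ survive. Their sum has the factor $1+\ell^j_t$, and $(1+\ell^j_t)b^j_t=0$.

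It follows that $\mathbb E[x_Tw_{k-1}\Lambda_k]=a^{T-k}$. The variables $w_{k-1}\Lambda_k$ are orthogonal, so Bessel's inequality gives
$$\mathbb Ex_T^2\ge\sum_{k=0}^T\frac1{q^kZ_k}.\tag{17}$$

Suppose that $\rho(\Omega)\le1$, and scale $h$ so that $\kappa_jh_j\ge1$ for all $j$. For $k\ge1$, let $z_j(k)$ be the total weight of the chains strictly above $(j,T-k)$ with times less than $T$. Splitting by the least element gives
$$z_j(k)=1+\sum_i\kappa_i\sum_{l=\hat D^{ij}}^{k-1}z_i(k-l).$$

We show that $z_j(k)\le h_jq^{-k}$ by induction downward along the partial order. Substituting the bound on the right produces $1+q^{-k}$ times a partial sum of $(h^{\mathsf T}\Omega)_j\le h_j$. This partial sum omits the term with $i=j$ and $l=k$. Therefore
$$z_j(k)\le1+q^{-k}\big(h_j-\kappa_jh_jq^k\big)\le h_jq^{-k}.$$

Thus $Z_k=1+\sum_j\kappa_j\sum_{l=1}^kz_j(l)=O(q^{-k})$. By (17), $\mathbb Ex_T^2\to\infty$ under every admissible policy. ∎
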